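# The Asymptotic Price of Greedy Step Selection over Compositional Arms, and a Rule That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time scaling (TTS) with a process reward model spends much of its budget on verifier calls. Gap-index methods such as GICA reduce this cost by locating the most ambiguous pair of reasoning paths and querying the step that most reduces the variance of their difference. We determine how far this greedy rule is from instance-optimal. We use GICA's $d$-dimensional linear model, with distinct path means and a ridge parameter at least the largest squared feature norm, and compare stopping times almost surely as the error probability tends to zero. For **every** finite set of step features with affine hull $\mathbb R^d$, some pool of paths makes the greedy rule lose a factor $\Omega(d^{1/3})$. If the rule may query any step, it never loses more than $O(d\log 2d)$, and **both exponents are attained**. For orthonormal features the worst loss is $\Theta(\sqrt d)$, and it occurs on a prefix tree. Restricting queries to the two compared paths makes the loss unbounded in dimension two. Finally, we show that sampling among all steps, in proportion to the greedy score times one plus the query count, is **asymptotically optimal on every instance**. This rule needs no forced exploration, design solver or learning rate.

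## 1 Introduction

Large language models often reason better when they sample many solutions and a verifier chooses among them (Cobbe et al., 2021; Snell et al., 2025). Process reward models (PRMs) score individual steps (Lightman et al., 2023), and some generate a chain of thought for each judgment (Khalifa et al., 2026). Scoring every step of every candidate is then expensive, so the choice of which steps to score matters.

The GICA paper (Anonymous, n.d.) models this choice as top-$K$ identification in a linear bandit. Its arms are paths, each an average of steps, and only steps can be queried. In each round, GICA finds the least separated pair across the current top-$K$ boundary. It then queries the step of those two paths that gives the largest immediate drop in the pair's variance. The same greedy principle appears in LinGapE (Xu et al., 2018) and LinGIFA (Réda et al., 2021a), and it performs well in their experiments.

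The aim of these methods is to use as few calls as the instance permits, but the existing analysis does not show whether they do. GICA's bound assumes that every path difference is correlated with every step in every sufficiently regularized geometry (its Assumption 3.2). Two linearly independent vectors are orthogonal in some such geometry, so that assumption forces all nonzero features to be parallel. The bound therefore does not reach the setting in which different comparisons compete for queries.

We compare the greedy rule with the instance-optimal cost in that setting, and call the limiting ratio its *price*. Under Assumption 3.1, our contributions are as follows. (i) No choice of step features with full affine hull makes the greedy rule safe: some pool always has price $\Omega(d^{1/3})$. When all steps may be queried, this is tight for fine nets of the sphere, and the price is always $O(d\log 2d)$ (Theorem 3.3). (ii) Replacing the maximization by count-weighted sampling gives price exactly one, for every $K$ and every instance (Theorem 3.4). (iii) Small explicit pools have price $\Omega(d)$ with correlated steps, $\Omega(\sqrt d)$ with orthonormal steps, and arbitrarily large price under GICA's two-path restriction (Section 4).

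## 2 Related Works

The question comes from verification in TTS, and its analysis draws on sequential experimental design.

### 2.1 Test-Time Scaling

Selection against a verifier was developed with outcome scores by Cobbe et al. (2021), and with step scores by Uesato et al. (2022) and Lightman et al. (2023). We take the compositional model, estimator, gap index and stopping rule from the GICA paper. Our results concern that model and do not address how well a linear surrogate fits a real PRM.

### 2.2 Linear Stochastic Bandits and Top-K Selection

Soare et al. (2014) connected linear best-arm identification to optimal design and proposed greedy allocations. Fiez et al. (2019) treated the transductive setting, which includes compositional arms. Xu et al. (2018) proposed both a greedy rule and a rule based on a linear program, and proved their sample-complexity bound for the latter. Zaki et al. (2019) analyzed a related greedy method in special cases. Degenne et al. (2020) reported that a greedy design heuristic can fail to converge. We know of no earlier result that determines the greedy loss in terms of dimension, or that gives a lower bound for every feature geometry.

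Asymptotic optimality itself is known to be attainable, using design optimization (Jedra & Proutiere, 2020) or online learners (Degenne et al., 2020). Our proportional rule is a regularized linear form of the *information-directed selection* of You et al. (2023) and Qin & You (2025). The optimality proofs we know for that principle concern particular problems with unstructured arms. Our contribution here is a proof for arbitrary linear features and any $K$. Its logarithmic potential follows the classical analysis of multiplicative updates (Cover, 1984), which entered design theory through Silvey et al. (1978). Maiti et al. (2026) study minimax sample complexity, which is a different benchmark from ours.

## 3 Methods

We define the model and its benchmark, describe three ways to choose a step, and state their guarantees.

### 3.1 Problem Formulation: Top-$K$ Identification over Compositional Arms

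A *pool* consists of $M$ paths, each a finite list of step features in $\mathbb R^d$, with repetitions allowed. Its *dictionary* $\mathcal X$ is the set of features that occur. Path $p$ has average feature $g_p$ and mean $\mu_p=g_p^\top\theta$. In round $t=0,1,\dots$, the learner queries $x_t\in\mathcal X$ and observes $o_t=x_t^\top\theta+\eta_t$. It must identify the $K<M$ paths with the largest means.

**Assumption 3.1** (Standing conditions). The noise is conditionally centered and $R$-sub-Gaussian, with $R>0$. A bound $S_0\ge|\theta|$ is known. The dictionary spans $\mathbb R^d$, the path means are distinct, and the ridge parameter satisfies $\lambda\ge\max_{x\in\mathcal X}|x|^2$.

Here $|\cdot|$ is the Euclidean norm. The GICA paper also assumes distinct means, and its TTS experiments satisfy the ridge condition.

A *design* is a probability vector $w$ on $\mathcal X$, with matrix $A(w)=\sum_xw_xxx^\top$. Define

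$$\mathcal Y=\Big\{\frac{g_p-g_q}{\mu_p-\mu_q}:\ p\text{ is in the top }K,\ q\text{ is not}\Big\},$$

$$\rho^\star=\min\{\rho:\ \text{some design }w\text{ has }yy^\top\preceq\rho A(w)\text{ for all }y\in\mathcal Y\}.$$

Let $w^\star$ attain the minimum. For invertible $A(w)$, the constraint reads $y^\top A(w)^{-1}y\le\rho$.

The benchmark is $T^\star=2R^2\rho^\star$. Under $\mathcal N(0,R^2)$ noise, any algorithm with error probability at most $\delta$ for all parameters needs at least $T^\star\log(1/(2.4\delta))$ expected queries (Fiez et al., 2019; see Réda et al., 2021b, for top-$K$). We use this fact only to interpret the results.

### 3.2 The Gap-Index Framework

#### 3.2.1 Confidence Sets and Updating Rule

Set $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{s<t}o_sx_s$. Write $\langle a,b\rangle_t=a^\top V_t^{-1}b$, with associated norm $\|\cdot\|_t$. The confidence radius is

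$$\beta_t=R\sqrt{2\log(1/\delta)+\log(\det V_t/\lambda^d)}+\sqrt\lambda S_0 .$$

#### 3.2.2 Boundary Selection and Stopping Rules

The shortlist contains the $K$ paths with the largest estimated means. For $p$ inside it and $q$ outside, the *contrast* $z=g_p-g_q$ has gap index $G_t(z)=(z^\top\widehat\theta_t)^2/\|z\|_t^2$. Let $z_t$ be the contrast with the smallest index. The algorithm returns the shortlist at

$$\tau_\delta=\inf\{t:G_t(z_t)\ge\beta_t^2\}.$$

This is GICA's stopping test with zero tolerance.

#### 3.2.3 Step Query Rules

Querying $x$ reduces $\|z_t\|_t^2$ by exactly

$$C_t(x)=\frac{\langle z_t,x\rangle_t^2}{1+\|x\|_t^2}.$$

Let $N_t(x)$ count the previous queries to $x$. We compare three rules, with all ties broken arbitrarily.

- **Local greedy**, used by GICA, maximizes $C_t$ over the steps of the two selected paths.
- **Unrestricted greedy** maximizes $C_t$ over $\mathcal X$.
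- **Proportional** draws $x\in\mathcal X$ with probability proportional to $(1+N_t(x))\,C_t(x)$.

All three are unchanged when $z_t$ is rescaled. None depends on $\delta$, so one infinite run defines every $\tau_\delta$.

**Definition 3.2** (Price). The price of a rule on an instance is

$$\mathcal P=\limsup_{\delta\to0}\frac{\tau_\delta}{T^\star\log(1/\delta)}.$$

All statements about $\mathcal P$ hold almost surely.

### 3.3 Sample Complexity Analysis

**Theorem 3.3** (Price of greedy selection). *Under Assumption 3.1, there are absolute constants $c,C>0$ such that:*

*(a) Every finite $\mathcal X$ with affine hull $\mathbb R^d$ is the dictionary of an instance on which both greedy rules have $\mathcal P\ge cd^{1/3}$. The instance has $K=1$ and at most $d(d+1)+1$ paths, whose lengths may depend on $\mathcal X$.*

*(b) If $\mathcal X$ is a finite $1/(100d)$-net of the unit sphere, consisting of unit vectors, then unrestricted greedy has $\mathcal P\le40d^{1/3}$ on every instance with this dictionary.*

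*(c) Unrestricted greedy has $\mathcal P\le Cd\log(2d)$ on every instance.*

*(d) Some instance with $d+1$ paths of length $O(d)$ gives both greedy rules $\mathcal P\ge d/9$.*

*Proof sketch.* For (a), we build contrasts close to $v\pm x/\sqrt d$, where $v$ is one fixed step and $x$ ranges over a D-optimal design. Spending half the budget on $v$ and half on that design gives constant normalized variance. The greedy rule instead chooses steps of almost maximal variance, as if it were constructing a D-optimal design. We show that this leaves too little information in direction $v$. Parts (b) and (c) follow from matrix potentials. Full proofs are in Appendices A.3 and A.4, and (d) is proved in Subsection 4.1. $\square$

**Theorem 3.4** (Optimality of proportional selection). *Under Assumption 3.1, the proportional rule has $\mathcal P=1$ on every instance and for every $K$.*

*Proof sketch.* A $w^\star$-weighted sum of harmonic numbers of the query counts is at most $\log t+O(1)$. Up to summable errors, its drift is at least the current worst variance divided by $\rho^\star$. This forces that variance to be asymptotic to $\rho^\star/t$. See Appendix A.5. $\square$

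Both theorems use the following reduction, in which $\sigma_t^2=\max_{y\in\mathcal Y}\|y\|_t^2$.

**Lemma 3.5** (Reduction to variance). *Under Assumption 3.1, the following hold almost surely for each of the three rules.*

*(i) $\sigma_t^2=O(\log t/t)$.*

*(ii) For all large $t$, the contrast $z_t$ is a positive multiple of some $y_t\in\mathcal Y$ with $\|y_t\|_t^2\ge(1-\epsilon_t)\sigma_t^2$, where $\epsilon_t=O(\log t/\sqrt t)$.*

*(iii) $\mathcal P=\limsup_t t\sigma_t^2/\rho^\star\ge1$.*

*Proof.* See Appendix A.2. $\square$

## 4 Explicit Instances and Results

We examine three questions through exact constructions, all with $K=1$. **RQ1:** Can the loss be linear in $d$? **RQ2:** Does it require correlated steps or long paths? **RQ3:** What does the two-path restriction cost? Assumption 3.1 remains in force.

### 4.1 A Linear Loss (RQ1)

*Proof of Theorem 3.3(d).* Take a Hadamard matrix of order between $d$ and $2d$, and keep its first $d$ columns. The rows $h$ are sign vectors whose outer products average to $I$. Let the leading path list the vectors $\pm h$ and $\pm3e_i$, so that its average is zero. Challenger $i$ appends $i$ copies of $-3e_i$ to this path. With $\theta=(1,\dots,1)$, the means are distinct, $\mathcal Y=\{e_1,\dots,e_d\}$ and $\rho^\star\le1$.

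Suppose that $V_t$ is diagonal. Every contrast has at most two nonzero coordinates, and so does $u=V_t^{-1}z_t$. Each sign vector therefore scores at most $4|u|_\infty^2$. Since $\|x\|_t\le1$ for every step, some coordinate step scores at least $9|u|_\infty^2/2$. By induction, only coordinate steps are ever queried. Hence $\sigma_t^2\ge d/(9t+d\lambda)$, and Lemma 3.5 gives $\mathcal P\ge d/9$. $\square$

***Insight 1.*** *The induction applies to every pair of paths. No alternative gap index can make the greedy rule query the steps that inform all comparisons at once.*

### 4.2 Orthonormal Steps and Ordinary Linear Bandits (RQ2)

**Proposition 4.1.** *(a) For an orthonormal dictionary, the two greedy rules coincide and have $\mathcal P\le2\sqrt{2d}$.*

*(b) For every $T$, some prefix tree with paths of length $T$ and $d=2T(2T-1)$ orthonormal steps gives them $\mathcal P\ge(2T-1)/8$.*

*(c) For every $d\ge2$, some pool of one-step paths gives unrestricted greedy $\mathcal P\ge\sqrt{d-1}/8$.*

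*Proof.* Part (a) is proved in Appendix A.4. Parts (b) and (c) share one calculation.

Suppose that all coordinate vectors are available up to sign, and that only these are queried. Suppose also that the selected contrasts are eventually among

$$y_i=(s-be_i)/\gamma_i,\qquad i=1,\dots,m,$$

and that these determine the largest variance under every diagonal design. Here $0<b\le1$, and $s$ is a sign vector on $k$ further, *shared* coordinates. Choose distinct $\gamma_i>0$ with $\gamma_{\max}^2/\gamma_{\min}^2\le(k+2b)/(k+b)$.

Write $n_j$ for the diagonal entries of $V_t$. They all diverge, by Lemma 3.5(i). Among shared coordinates, the rule prefers a least-queried one, so their entries eventually differ by at most one. Let $n_0$ be their minimum.

If a shared coordinate is queried for $y_i$, comparing scores gives $n_i\ge(b-o(1))n_0$. Hence $\gamma_i^2\|y_i\|_t^2\le(k+b+o(1))/n_0$. By Lemma 3.5(ii), every $j\in\{1,\dots,m\}$ then satisfies

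$$\frac{k}{n_0+1}+\frac{b^2}{n_j}\le\frac{k+2b+o(1)}{n_0}.$$

Thus $n_j\ge(b/2-o(1))n_0$. This persists between shared queries, because $n_0$ does not change. It follows that $\liminf t\sigma_t^2\ge mbk/(2\gamma_{\min}^2)$.

A design that spreads half its mass over each group of coordinates gives $\rho^\star\le2(k^2+mb^2)/\gamma_{\min}^2$. Therefore

$$\mathcal P\ge\frac{mbk}{4(k^2+mb^2)}.\tag{1}$$

For (b), give the leader $T$ steps of its own. Let $m=(2T-1)^2$ challengers share another prefix of length $T-1$ and end in distinct steps. Then $k=2T-1$ and $b=1$. Choose $\theta$ to obtain the required $\gamma_i$, and apply (1).

For (c), put $m=d-1$ and $b=m^{-1/2}$. Use the one-step paths $0$, $-e_0$, $-e_i$ and $-(e_0-be_i)/4$, for $1\le i\le m$. Set $\theta_0=1$ and $\theta_i=(1-\gamma_i)/b$, with generic $\gamma_i\le1/4$ as above.

With $u=V_t^{-1}z_t$, a step of the last type scores at most $|u|_\infty^2/4$, whereas some coordinate step scores at least $|u|_\infty^2/2$. So only coordinate steps are queried. The additional members of $\mathcal Y$ are $e_0$ and $be_i/(1-\gamma_i)$. Under a diagonal design, their variances are at most one ninth of the maximum, so they are eventually never selected. Now apply (1) with $k=1$. $\square$

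***Insight 2.*** *A shared prefix alone can cause a loss proportional to the path length. A polynomial loss also occurs in ordinary linear bandits.*

### 4.3 Restricting Queries to the Boundary Pair (RQ3)

It is known that a poor arm can be the best measurement (Soare et al., 2014). This observation gives the following consequence.

**Proposition 4.2.** *The price of local greedy is unbounded over instances with $d=2$ and four one-step paths.*

*Proof.* Use the paths $0$, $-\alpha e_1$, $-e_2$ and $-(e_1+e_2)$, with $0<\alpha<1$ and $\theta=(1,1)$. Then $\mathcal Y=\{e_1,e_2,(e_1+e_2)/2\}$. Equal weights on the last two steps give $\rho^\star\le4$.

The off-diagonal entry of $V_t$ is nonnegative, so $\langle e_1,e_2\rangle_t\le0$. The third contrast therefore has variance at most $\sigma_t^2/2$, and the fourth path is selected only finitely often. Thus $(V_t)_{11}\le\alpha^2t+O(1)$. Since $\sigma_t^2\ge1/(V_t)_{11}$, we obtain $\mathcal P\ge1/(4\alpha^2)$. $\square$

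***Insight 3.*** *Steps of clearly inferior paths must remain available for querying.*

## 5 Conclusion

For dictionaries with full affine hull, the worst-case price of unrestricted greedy selection lies between orders $d^{1/3}$ and $d\log 2d$, and neither exponent can be improved. With the estimator, gap index and stopping rule unchanged, proportional sampling over all steps removes the asymptotic loss.

These comparisons concern $\delta\to0$. We have not shown that the proportional rule is better at the small budgets used in TTS experiments. Other open points are the logarithm in Theorem 3.3(c) and the extension of Theorem 3.3(a) to dictionaries with a constant intercept coordinate.

# A Theoretical Analysis

## A.1 Notation and Preliminaries

We argue along an almost sure run. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the instance and the run. The constants $c,C,C'$ are absolute. We use the following facts.

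**(F1) Confidence bound** (Abbasi-Yadkori et al., 2011). With probability at least $1-\delta$, we have $|z^\top(\widehat\theta_t-\theta)|\le\beta_t\|z\|_t$ for all $t$ and $z$. Applying this along a sequence $\delta\to0$ shows that, almost surely, the error is $O(\sqrt{\log t})\|z\|_t$.

**(F2) D-optimal design** (Kiefer & Wolfowitz, 1960). There is a design $w^\circ$ on at most $d(d+1)/2$ points such that $J=A(w^\circ)$ is invertible and $x^\top J^{-1}x\le d$ on $\mathcal X$, with equality on its support.

**(F3) Determinant identity.** $\sum_{t<n}\log(1+\|x_t\|_t^2)=\log(\det V_n/\lambda^d)\le d\log(1+n/d)$.

**(F4) Step variance.** The ridge condition gives $V_t\succeq(1+N_t(x))xx^\top$. Hence $\|x\|_t^2\le1/(1+N_t(x))\le1$.

**(F5) Variance floor.** Since $\mathcal X$ spans $\mathbb R^d$, there is a fixed $t_1>0$ such that each $V_t$ is dominated by $(t+t_1)A(w)$ for some design $w$. Hence $\sigma_t^2\ge\rho^\star/(t+t_1)$. Also, $\sigma_t$ is nonincreasing.

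## A.2 Proof of Lemma 3.5: Consistency and Reduction

We first show that each rule satisfies

$$\sum_{t<n}\|z_t\|_t^2=O(\log n).\tag{2}$$

We then deduce the lemma from (2).

### A.2.1 The Greedy Rules

As in Lemma A.7 of the GICA paper, write $z_t$ as a combination of steps of its two paths, with absolute coefficients summing to at most two. One of these steps has $|\langle z_t,x\rangle_t|\ge\|z_t\|_t^2/2$. By (F4) and Cauchy–Schwarz,

$$\frac{\|z_t\|_t^4}{8}\le C_t(x_t)\le\|z_t\|_t^2\frac{\|x_t\|_t^2}{1+\|x_t\|_t^2}.$$

Thus $\|z_t\|_t^2\le8\log(1+\|x_t\|_t^2)$, and (F3) gives (2).

### A.2.2 The Proportional Rule

Define

$$\nu_t(x)=1+N_t(x),\quad D_t=\sum_x\nu_t(x)C_t(x),\quad r_t(x)=\frac{C_t(x)}{D_t},\quad r_t=\sum_xr_t(x).$$

Step $x$ is queried with probability $\nu_t(x)r_t(x)$. So $\mathbf 1\{x_t=x\}/\nu_t(x)$ has conditional mean $r_t(x)$. The sum of these variables over $t<n$ is at most $1+\log n$, and the sum of their squares is at most $\pi^2/6$.

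The centered sums therefore form an $L^2$-bounded martingale, which converges. The conditional second moments $r_t(x)/\nu_t(x)$ have a sum with finite expectation. Almost surely, then,

$$\sum_{t<n}r_t(x)\le\log n+O(1),\qquad\sum_t\frac{r_t(x)}{\nu_t(x)}<\infty.\tag{3}$$

Put $u_t=V_t^{-1}z_t$. By (F4), $(u_t^\top x)^2\le C_t(x)(1+1/\nu_t(x))$. Hence every design $w$ satisfies

$$\sum_{t<n}\frac{u_t^\top A(w)u_t}{D_t}\le\log n+O(1).\tag{4}$$

Next, $D_t\le\|z_t\|_t^2+\sum_x(u_t^\top x)^2$, because $\sum_xN_t(x)xx^\top\preceq V_t$. Each term of the last sum is at most $\min\{\|z_t\|_t^2,\,2C_t(x)\}$. Thus

$$\frac{\|z_t\|_t^2}{D_t}\ge\max\Big\{\frac1{1+|\mathcal X|},\ 1-2r_t\Big\}.\tag{5}$$

For the uniform design $w$, some finite $\rho$ has $zz^\top\preceq\rho A(w)$ for every path difference $z$. Then $\|z_t\|_t^4=(u_t^\top z_t)^2\le\rho\,u_t^\top A(w)u_t$. Combining this with (4) and (5) proves (2).

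### A.2.3 Completing the Reduction

By (2), for every large $n$ some $t\in[n/2,n)$ has $\|z_t\|_t^2=O(\log n/n)$. All true gaps are nonzero, so (F1) gives $G_t(z_t)=\Omega(n/\log n)$. By minimality, every contrast $z$ across the shortlist at that time satisfies

$$z^\top\widehat\theta_t\ge\Omega\big(\sqrt{n/\log n}\big)\|z\|_t.$$

By (F1) again, $z^\top\theta\ge z^\top\widehat\theta_t/2>0$ for all these contrasts. So the shortlist is correct at time $t$, and $\sigma_t^2=O(\log n/n)$. Monotonicity gives (i).

It follows that every true boundary gap is estimated with relative error $O(\log t/\sqrt t)$. The shortlist is therefore eventually correct, and (ii) holds. In particular, $G_t(z_t)=(1+o(1))/\sigma_t^2$.

For (iii), put $\Lambda=2R^2\log(1/\delta)$. By (F3),

$$\sqrt\Lambda\le\beta_t\le\sqrt\Lambda+O\big(\sqrt{\log(t+2)}\big).$$

If $\limsup t\sigma_t^2<a$, the stopping test holds at $t=\lceil a\Lambda\rceil$ for all large $\Lambda$.

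Conversely, suppose that $t\sigma_t^2>a$ for arbitrarily large $t$. Fix $\zeta>0$ and take $\Lambda=(1+\zeta)t/a$ for such a $t$. Once $t$ is large, monotonicity gives $G_s(z_s)<\Lambda$ for every $s\le t$. Hence $\tau_\delta>a\Lambda/(1+\zeta)$.

Thus $\limsup\tau_\delta/\Lambda=\limsup t\sigma_t^2$. Fact (F5) gives $\mathcal P\ge1$. $\square$

## A.3 Proof of Theorem 3.3(a): A Hard Pool for Every Dictionary

Since $\mathcal P\ge1$ on every instance, we may assume that $d$ exceeds a large absolute constant. We construct the pool, derive an inequality for one greedy query, and sum it along the run.

### A.3.1 Construction

Change coordinates so that $J=I$. This preserves all scores and only replaces the ridge term by another fixed positive-definite matrix. Now $|x|^2\le d$ on $\mathcal X$.

Fix $v$ in the support of $w^\circ$, and put

$$\theta=v/d,\qquad b=d^{-1/2},\qquad h=d^{-1/6}.$$

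Then $v^\top\theta=1$, and $|x^\top\theta|\le1$ on $\mathcal X$. Call a support point *good* if $|x^\top\theta|\le h$. Since $\sum_xw^\circ_x(x^\top\theta)^2=1/d$, the other support points have total weight at most $d^{-2/3}$. Consequently,

$$B:=\sum_{x\text{ good}}w_x^\circ xx^\top\quad\text{satisfies}\quad0\preceq B\preceq I,\quad\operatorname{tr}(I-B)\le d^{1/3}.\tag{6}$$

Let $\mathcal Q$ contain each good point $x$, and $hx$ for each other support point. Set

$$\mathcal Z=\{v\pm bq:q\in\mathcal Q\},\qquad s_t=\max_{z\in\mathcal Z}\|z\|_t.$$

Every $z\in\mathcal Z$ has $|z^\top\theta-1|\le bh$. Because $\mathcal Z$ spans $\mathbb R^d$, there is a deterministic constant $C_{\mathcal X}$ with

$$\|a\|_t\le C_{\mathcal X}|a|\,s_t\qquad\text{for all }a\text{ and }t.\tag{7}$$

The leading path contains every step once. Its average $\bar x$ is interior to $\operatorname{conv}\mathcal X$, since the affine hull is $\mathbb R^d$. Averages with positive rational weights are dense in that convex hull. So for each $z\in\mathcal Z$ there is a path containing every step, with average

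$$\bar x-\alpha_z(z+\xi_z),$$

where $\alpha_z>0$ and $|\xi_z|$ is as small as we wish. These paths can be chosen with distinct means. Every path contains all of $\mathcal X$, so the two greedy rules coincide.

The design $(\delta_v+w^\circ)/2$ gives variance at most $2$ to $v$ and to each $bq$. It therefore gives variance at most $8$ to each $z\in\mathcal Z$. For large $d$ and sufficiently small $\xi_z$, this and (7) yield

$$\rho^\star\le9,\qquad s_t^2/2\le\sigma_t^2\le2s_t^2.$$

It suffices to prove that $\kappa:=\limsup ts_t^2$ is at least $cd^{1/3}$. We may assume $\kappa<\infty$.

### A.3.2 One Greedy Query

For large $t$, the selected contrast is proportional to $z+\xi_z$, where $z=v+bq$ for some $q\in\pm\mathcal Q$. If the $\xi_z$ were chosen small enough, then for all large $t$,

$$\|z\|_t^2\ge(1-Cbh)s_t^2,\qquad|\langle z,x_t\rangle_t|\ge|\langle z,q\rangle_t|-hs_t^2.\tag{8}$$

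The first inequality follows from Lemma 3.5(ii), the bound $|z^\top\theta-1|\le bh$ on $\mathcal Z$, and (7).

For the second, recall that $q$ is a step multiplied by a scalar of magnitude at most one. Compare the score of $x_t$ with the score of that step. By (7), all score denominators tend to one, so dropping them costs $o(s_t^2)$. Removing $\xi_z$ costs at most $2C_{\mathcal X}^2\sqrt d\,|\xi_z|s_t^2$, which we make smaller than $hs_t^2/2$.

Choose $x'=\pm x_t$ with $\langle z,x'\rangle_t\ge0$. Convexity of the squared norm and (8) give

$$\|v+bx'\|_t^2\ge\|z\|_t^2+2b\langle z,x'-q\rangle_t\ge(1-C'bh)s_t^2.$$

On the other hand, averaging over signs and good points gives

$$s_t^2\ge\|v\|_t^2+b^2\operatorname{tr}(BV_t^{-1}).$$

Combine the two inequalities, cancel $\|v\|_t^2$, and divide by $b^2$:

$$\operatorname{tr}(BV_t^{-1})\le\|x_t\|_t^2+2\sqrt d\,|\langle v,x_t\rangle_t|+C'd^{1/3}s_t^2.\tag{9}$$

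### A.3.3 Summation

We first bound the right side of (9). Since $\|x_t\|_t\to0$, fact (F3) and the definition of $\kappa$ give

$$\sum_{t<n}\|x_t\|_t^2\le(d+o(1))\log n,\qquad\sum_{t<n}s_t^2\le(\kappa+o(1))\log n.$$

By Sherman–Morrison, $\langle v,x_t\rangle_t^2=(1+o(1))(\|v\|_t^2-\|v\|_{t+1}^2)$. Summation by parts and $\|v\|_t\le s_t$ yield

$$\sum_{t<n}t\langle v,x_t\rangle_t^2\le(\kappa+o(1))\log n.$$

Cauchy–Schwarz against $\sum_{1\le t<n}1/t$ then gives $\sum_{t<n}|\langle v,x_t\rangle_t|\le(\sqrt\kappa+o(1))\log n$. Summing (9), we conclude that

$$\liminf_t\ t\operatorname{tr}(BV_t^{-1})\le d+2\sqrt{d\kappa}+C'd^{1/3}\kappa.\tag{10}$$

Next we bound the left side from below. Let $P$ be the orthogonal projection onto $v^\perp$. We have $\operatorname{tr}V_t\le dt+O(1)$ and $(v^\top V_tv)\|v\|_t^2\ge|v|^4=d^2$. Therefore

$$\operatorname{tr}(PV_t)=\operatorname{tr}V_t-\frac{v^\top V_tv}{d}\le dt\Big(1-\frac1\kappa+o(1)\Big).$$

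In particular, $\kappa\ge1$. Cauchy–Schwarz for the Frobenius inner product, the inequality $B^{1/2}\succeq B$, and (6) give

$$\operatorname{tr}(BV_t^{-1})\operatorname{tr}(PV_t)\ge\big(\operatorname{tr}(B^{1/2}P)\big)^2\ge(d-1-d^{1/3})^2.$$

So the left side of (10) is at least $(d-4d^{1/3})(1+1/\kappa)$. Hence

$$\frac d\kappa\le8d^{1/3}+2\sqrt{d\kappa}+C'd^{1/3}\kappa.$$

If $\kappa\le d^{1/3}$, the right side is at most $(10+C')d^{2/3}$. In all cases, $\kappa\ge d^{1/3}/(10+C')$. $\square$

## A.4 Upper Bounds for the Greedy Rule

By Lemma 3.5, there is a $t_0$ such that

$$\|y_t\|_t^2\ge\sigma_n^2/2\qquad\text{whenever }t_0\le t<n.\tag{11}$$

Throughout this subsection, scores are computed with $y_t$ in place of $z_t$.

### A.4.1 Proof of Theorem 3.3(c): Arbitrary Dictionaries

Fix a large $n$ and put $a=2\rho^\star/\sigma_n^2$, so that $\|y_t\|_t^2\ge\rho^\star/a$ for $t_0\le t<n$. Let $u=V_t^{-1}y_t$. By greedy maximality and (F4), every step has $(u^\top x)^2\le2C_t(x_t)$. Averaging over $w^\star$ gives

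$$\|y_t\|_t^4=(u^\top y_t)^2\le\rho^\star u^\top A(w^\star)u\le2\rho^\star C_t(x_t).\tag{12}$$

Thus $u^\top V_tu=\|y_t\|_t^2\le2aC_t(x_t)$. Averaging over $w^\circ$ gives $u^\top Ju\le2C_t(x_t)$. Together,

$$u^\top(V_t+aJ)u\le4a(u^\top x_t)^2.$$

By Cauchy–Schwarz, $x_t^\top(V_t+aJ)^{-1}x_t\ge1/(4a)$.

Now telescope $\log\det(V_t+aJ)$. Since $\operatorname{tr}(J^{-1}V_n)\le dn+O(1)$, the AM–GM inequality gives

$$(n-t_0)\log\Big(1+\frac1{4a}\Big)\le d\log\Big(1+\frac{n+O(1)}a\Big).$$

As $n\to\infty$, also $a\to\infty$. The ratio $\ell=n/a$ therefore satisfies $\ell\le5d\log(2+\ell)$ eventually, which implies $\ell\le C'd\log(2d)$. Finally, $\mathcal P=2\limsup\ell$. $\square$

### A.4.2 Proof of Proposition 4.1(a): Orthonormal Dictionaries

In the basis $\mathcal X$, the matrix $V_t$ is diagonal. Steps outside the selected paths score zero, so the two rules coincide.

Keep $a$ as above, and suppose that coordinate $j$ is queried at a time $t\in[t_0,n)$. Equation (12) and the bound $y_{t,j}^2\le\rho^\star w_j^\star$ give

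$$\frac{\rho^\star}{2a^2}\le C_t(x_t)\le\frac{\rho^\star w_j^\star}{(V_t)_{jj}^2}.$$

Hence $(V_t)_{jj}\le a\sqrt{2w_j^\star}$. Summing over coordinates gives $n\le t_0+d+a\sqrt{2d}$, and so $\mathcal P\le2\sqrt{2d}$. $\square$

### A.4.3 Proof of Theorem 3.3(b): Nets of the Sphere

Put $\zeta=1/(100d)$ and $U_t=V_t+I$. Let $f_t$ be the unit vector in the direction of $U_t^{-1}y_t$.

**Step 1: the queried step is close to $\pm f_t$.** The matrix $Q=I+V_t^{-1}$ satisfies $I\preceq Q\preceq2I$ and $V_t^{-1}=QU_t^{-1}$. For unit $x$, the score is therefore proportional to

$$\frac{(f_t^\top Qx)^2}{x^\top Qx},$$

that is, to the squared cosine of the $Q$-angle between $x$ and $f_t$. A nearest net point makes the sine of this angle at most $\sqrt2\zeta$. The maximizer does at least as well, so its Euclidean sine is at most $2\zeta$. Hence $x_t$ is within $3\zeta$ of $\pm f_t$. For every matrix $S$,

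$$|x_t^\top Sx_t-f_t^\top Sf_t|\le6\zeta\|S\|_{\rm op}.\tag{13}$$

**Step 2: two inequalities per round.** Fix a large $n$, and now put $a=4\rho^\star/\sigma_n^2$ and $A=A(w^\star)+I/d$. Then $\operatorname{tr}A=2$. By (11) and $U_t\preceq2V_t$,

$$y_t^\top A^{-1}y_t\le\rho^\star\le a\,y_t^\top U_t^{-1}y_t\qquad(t_0\le t<n).$$

Equivalently, $|A^{-1/2}U_tf_t|^2\le a\,f_t^\top U_tf_t$. Pair $A^{-1/2}U_tf_t$ first with $A^{1/2}f_t$ and then with $f_t$. Cauchy–Schwarz gives

$$f_t^\top U_tf_t\le a\,f_t^\top Af_t,\qquad f_t^\top A^{-1/2}U_tf_t\le a\sqrt{f_t^\top Af_t}.\tag{14}$$

**Step 3: summation.** For every fixed symmetric $S$, the rank-one updates give

$$\operatorname{tr}(SU_n^2)=2\sum_{t_0\le t<n}x_t^\top SU_tx_t+O(n).\tag{15}$$

Let $F=\|U_n\|_{\rm F}\ge n/\sqrt d$ and $H=\sum_{t_0\le t<n}f_t^\top Af_t$. By (13),

$$H\le\operatorname{tr}(AU_n)+12\zeta n\le3F.$$

For large $n$ we have $\|U_t\|_{\rm op}\le2n$ for all $t\le n$. Taking $S=I$ in (15), and using (13) and (14), we get

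$$F^2\le2aH+24\zeta n^2+O(n)\le6aF+F^2/2.$$

Thus $F\le12a$ and $H\le36a$.

Now take $S=A^{-1/2}$, whose operator norm is at most $\sqrt d$. The same bounds and Cauchy–Schwarz give

$$\frac{n^2}{\sqrt{2d}}\le\frac{(\operatorname{tr}U_n)^2}{\operatorname{tr}A^{1/2}}\le\operatorname{tr}(A^{-1/2}U_n^2)\le2a\sqrt{nH}+24\zeta\sqrt d\,n^2+O(n).$$

For large $n$, this implies $0.4\,n^2/\sqrt d\le12a^{3/2}\sqrt n$. Hence $n/a\le10d^{1/3}$, and $\mathcal P=4\limsup n/a\le40d^{1/3}$. $\square$

## A.5 Proof of Theorem 3.4: Optimality of the Proportional Rule

For large $t$, rescale $z_t$ to $y_t\in\mathcal Y$. The ratios in (4) and (5) are unchanged. Since $\|y_t\|_t^4\le\rho^\star u_t^\top A(w^\star)u_t$, equation (5) and Lemma 3.5(ii) give

$$\frac{u_t^\top A(w^\star)u_t}{D_t}\ge\frac{\sigma_t^2}{\rho^\star}(1-\epsilon_t-2r_t).$$

Both error terms are summable. First, $\sigma_t^2\epsilon_t=O(t^{-3/2}\log^2t)$. Second, by (3) and Lemma 3.5(i), the sum of $\sigma_t^2r_t$ over $2^j\le t<2^{j+1}$ is $O(j^22^{-j})$. Equation (4) therefore yields

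$$\sum_{t<n}\frac{\sigma_t^2}{\rho^\star}\le\log n+O(1).$$

By (F5), the series

$$\sum_t\Big(\frac{\sigma_t^2}{\rho^\star}-\frac1{t+t_1}\Big)$$

has nonnegative terms. Its partial sums are bounded, so it converges. For fixed $\zeta\in(0,1)$, monotonicity of $\sigma_t$ gives

$$\zeta n\,\frac{\sigma_n^2}{\rho^\star}\le\sum_{(1-\zeta)n\le t\le n}\frac{\sigma_t^2}{\rho^\star}\longrightarrow\log\frac1{1-\zeta}.$$

Letting $\zeta\to0$ shows that $\limsup n\sigma_n^2/\rho^\star\le1$. Lemma 3.5(iii) now gives $\mathcal P=1$. $\square$
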